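# Lower bounds for palindromic linearizations of para-Hermitian rational matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A para-Hermitian rational matrix $R(z)$ can be represented by a $*$-palindromic linearization of $(\alpha+\overline\alpha z)R(z)$. The factor creates spurious eigenvalues on the unit circle, so $\alpha$ must be adapted to $R$ to keep them off its zeros. We show that this case distinction cannot be avoided or shortened. We consider regular matrices without poles on the circle whose stable part is realized with a given controllable pair of order $n$. We allow regular $*$-palindromic pencils of any size, provided that they retain the zeros near the circle and the exact partial multiplicities of those on it. Exactly $2n+1$ continuous formulas for such pencils are needed to cover all inputs. The largest ball of regular matrices around $R$ covered by one continuously differentiable formula has radius $\max_{|z|=1}\sigma_{\min}(R(z))$ in the supremum norm. Both values are attained by the factors $\alpha+\overline\alpha z$. We also characterize the open sets covered by one continuously differentiable formula. As a consequence of the first bound, exactly $km+1$ continuous formulas are needed to give structure-preserving strong linearizations of all regular $m\times m$ Hermitian, real symmetric or $*$-palindromic matrix polynomials of even grade $k\ge2$.

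## 1. Introduction

A square rational matrix $R(z)$ is para-Hermitian if $R^\sim=R$, where $F^\sim(z):=[F(1/\overline z)]^*$. Spectral densities and Popov functions of discrete-time systems are of this type, and their zeros on the unit circle $S^1$ are the frequencies at which they can lose definiteness. To compute these zeros with a structure-preserving algorithm, one looks for a $*$-palindromic pencil $L(z)=zM^*+M$ that has them as eigenvalues.

Dopico, Noferini, Quintana and Van Dooren [6] proved that a nonzero para-Hermitian $R$ is never the transfer function of a $*$-palindromic linear system matrix, whereas $(\alpha+\overline\alpha z)R(z)$ is one for every $\alpha\neq0$. The factor shifts the invariant orders at $\omega=-\alpha/\overline\alpha\in S^1$. The shift can be undone in exact arithmetic, but it turns a simple zero at $\omega$ into a Jordan block of size two. They therefore suggest choosing $\alpha$ so that $\omega$ is neither a zero nor a pole [6, Section 4.1]. If $R$ can have $2n$ zeros, then $2n+1$ values of $\alpha$ must be kept in reserve. We ask whether a larger pencil, a matrix multiplier or a nonlinear dependence on the data could do with fewer cases.

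Fix a controllable pair $(A,B)\in\mathbb C^{n\times n}\times\mathbb C^{n\times m}$, with $n,m\ge1$ and with the eigenvalues of $A$ in the open unit disk. Put $\Psi(z):=(zI-A)^{-1}B$ and consider the real vector space

$$
\mathcal V=\mathcal V(A,B):=\{\,R=C\Psi+D+\Psi^\sim C^*:\ C\in\mathbb C^{m\times n},\ D=D^*\in\mathbb C^{m\times m}\}.
$$

By [6, Lemma 5.1], every para-Hermitian rational matrix of McMillan degree $2n$ without poles on $S^1$ lies in such a space. The pair $(C,D)$ serves as coordinates on $\mathcal V$. We write $\mathcal V_{\rm reg}$ for the open set of regular elements, those with $\det R\not\equiv0$. We also fix an annulus $\Omega=\{r<|z|<1/r\}$, where $0<r<1$ and $r$ is at least the spectral radius of $A$.

**Definition 1.1.** A square pencil $L(z)$ is *faithful* to $R\in\mathcal V_{\rm reg}$ if

- (F1) $L$ is regular and $\det L/\det R$ has no poles in $\Omega$;
- (F2) at every zero of $R$ on $S^1$, the partial multiplicities of $L$ and $R$ coincide.

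A *formula* on a set $\mathcal S\subseteq\mathcal V_{\rm reg}$ is a continuous map $R\mapsto L_R$ from $\mathcal S$ to the $*$-palindromic pencils of some size $N$. It is *faithful* if $L_R$ is faithful to $R$ for every $R\in\mathcal S$. In that case we say that $\mathcal S$ *carries* a faithful formula.

The pencil need not be a system matrix. It may have any number of spurious eigenvalues, provided that none of them coincides with a unimodular zero of $R$. The set $\mathcal S$ is arbitrary.

Our main result, Theorem 4.3, says that $2n+1$ sets carrying faithful formulas are necessary and sufficient to cover $\mathcal V_{\rm reg}$. Table 1.1 lists this number together with related ones. For $C^1$ formulas we also prove optimality at each individual input: the largest ball of regular matrices around $R$ that carries a faithful $C^1$ formula is obtained from the construction of [6] with the best $\alpha$ (Theorem 5.2).

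| Regular inputs | Pencils | Least number of continuous formulas |
|---|---|---|
| $\mathcal V$ | faithful, unstructured | $1$ (known) |
| $\mathcal V$ | faithful, $*$-palindromic | $2n+1$ |
| real matrices in $\mathcal V$, with $A,B$ real | faithful, complex $*$-palindromic | $n+1$ |
| $m\times m$ Hermitian, real symmetric or $*$-palindromic polynomials of odd grade | structured strong linearizations | $1$ (known) |
| the same, of even grade $k\ge2$ | structured strong linearizations | $km+1$ |

*Table 1.1. The number of cases needed to linearize all regular inputs.*

The closest earlier lower bound concerns matrix polynomials. Structured companion forms exist in odd grade [1, 3]. De Terán, Dopico and Mackey proved that they do not exist in even grade [4, Theorems 7.20 and 7.21]; see also [5] for $\ell$-ifications. That result excludes a single template valid for all polynomials, singular ones included. The known constructions in even grade exclude some eigenvalues [10, 13, 14] or use rank decisions [7]. The last row of Table 1.1 gives the exact number of cases for three of these structures. Its lower bound holds for regular polynomials alone and for arbitrary continuous maps.

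The obstruction comes from the square root of $z$ that makes a palindromic pencil Hermitian on $S^1$. The role of this square root in the sign characteristic is discussed in [2], and the related dependence on the parity of the grade in [16]. Counting cases by cup products goes back to Lusternik and Schnirelmann and to Schwarz [17], and Smale [18] applied it to algorithms. The lifting of a simplex to a sphere in Lemma 4.2 follows Karasev [11].

Section 2 collects the pencils that give the upper bounds. Section 3 extracts a square root from a faithful formula. Section 4 counts formulas, and Section 5 describes the open sets and the balls that carry a smooth one. Section 6 contains conclusions and open questions.

## 2. Preliminaries

We denote by $\mathcal T_n$ the real vector space of scalar Laurent polynomials $\sum_{j=-n}^n f_jz^j$ that are real on $S^1$, and by $\mathcal T_n^{\mathbb R}$ the subspace of those with real coefficients. If $A$ is the nilpotent block shift of order $n=dm$ and $B=e_1\otimes I_m$, then $\mathcal V$ consists of all $m\times m$ para-Hermitian Laurent polynomials of degree at most $d$. In particular, $\mathcal T_n$ is itself a space $\mathcal V$.

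A linear system matrix is a partitioned pencil $\begin{bmatrix}S_{11}&S_{12}\\ S_{21}&S_{22}\end{bmatrix}$ whose state block $S_{11}$ is regular. Its transfer function is $S_{22}-S_{21}S_{11}^{-1}S_{12}$.

**Lemma 2.1.** *Let $R\in\mathcal V_{\rm reg}$. Let $L$ be a linear system matrix with transfer function $\gamma R$ and with a state block that is invertible throughout $\Omega$. Here $\gamma$ is a nonzero scalar Laurent polynomial. If $\gamma$ does not vanish at any zero of $R$ on $S^1$, then $L$ is faithful to $R$.*

*Proof.* Block elimination reduces $L$ to $\operatorname{diag}(I,\gamma R)$ by transformations that are holomorphic and invertible in $\Omega$. Both (F1) and (F2) follow. ∎

With $w(z):=\alpha+\overline\alpha z$, define

$$
E_R:=\left[\begin{array}{cc|c}0&A-zI&B\\ zA^*-I&0&C^*\\ \hline zB^*&C&D\end{array}\right],\qquad
L_R^\alpha:=\left[\begin{array}{cc|c}0&A-zI&B\\ zA^*-I&0&wC^*\\ \hline zB^*&wC&wD\end{array}\right].
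\tag{2.1}
$$

Their transfer functions are $R$ and $wR$, respectively. The first is the classical extended pencil of discrete-time control [19]. It is faithful to every regular $R$, but it is not palindromic. The second is the $*$-palindromic pencil of [6, Theorem 5.2], with $w$ in place of $1+z$. By Lemma 2.1, $R\mapsto L_R^\alpha$ is a faithful formula on

$$
\mathcal S_\omega:=\{R\in\mathcal V:\ \det R(\omega)\neq0\},\qquad \omega=-\alpha/\overline\alpha .
\tag{2.2}
$$

Every $\omega\in S^1$ arises from some $\alpha$.

The last $m$ columns of $E_R$ are constant. Hence

$$
\det(zI-A)\,\det(I-zA^*)\,\det R(z)=\pm\det E_R(z)
\tag{2.3}
$$

is a polynomial of degree at most $2n$, and a regular $R$ has at most $2n$ zeros on $S^1$.

We will also use the standard description of $\mathcal V$ as a space of Popov functions.

**Lemma 2.2.** *Let $G:=\begin{bmatrix}\Psi\\ I_m\end{bmatrix}$. Then $\mathcal V=\{G^\sim HG:\ H=H^*\in\mathbb C^{(n+m)\times(n+m)}\}$.*

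*Proof.* It suffices to show that $\Psi^\sim Q\Psi\in\mathcal V$ for every Hermitian $Q$. Let $P=P^*$ solve $P-A^*PA=Q$. Since $z\Psi=A\Psi+B$, we have $\Psi^\sim P\Psi=(A\Psi+B)^\sim P(A\Psi+B)$. Therefore $\Psi^\sim Q\Psi=B^*PA\Psi+B^*PB+\Psi^\sim A^*PB$. ∎

Multiplication by $i$ converts para-skew-Hermitian matrices into para-Hermitian ones, and $*$-anti-palindromic pencils into $*$-palindromic ones. These structures therefore need no separate treatment.

## 3. Faithful formulas and the square root of $z$

For $R\in\mathcal V$ and a $*$-palindromic pencil $L$, set

$$
\widehat R(\theta):=R(e^{i\theta}),\qquad \widehat L(\theta):=e^{-i\theta/2}L(e^{i\theta}).
$$

Both are Hermitian for real $\theta$, but

$$
\widehat R(\theta+2\pi)=\widehat R(\theta),\qquad \widehat L(\theta+2\pi)=-\widehat L(\theta).
\tag{3.1}
$$

We first illustrate the numerical effect of this mismatch. The scalar function $\widehat R_t(\theta)=\sin(\theta-t)$ has a simple zero at $z=e^{it}$, whose condition number does not depend on $t$. No analytic periodic family of regular palindromic pencils shares this property.

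**Proposition 3.1.** *Let $L_t(z)=zM_t^*+M_t$ be regular pencils that are real analytic and $2\pi$-periodic in $t\in\mathbb R$. Suppose that $e^{it}$ is an eigenvalue of $L_t$ for every $t$, and a simple one for some $t$. For a simple eigenvalue with unit eigenvector $v$, let $\kappa(t):=\|M_t\|_2/|v^*L_t'(e^{it})v|$ be its condition number. Then there are $t_0\in\mathbb R$ and $c>0$ such that $\kappa(t)\ge c/|t-t_0|$ for all $t\neq t_0$ near $t_0$.*

*Proof.* By analyticity, the eigenvalue is simple outside a discrete set of values of $t$. By Rellich's theorem [12, Chapter II, §6], the Hermitian matrix $\widehat L_t(t)$ has an analytic unit null vector $v(t)$, $t\in\mathbb R$. Put

$$\beta(t):=v(t)^*\,(\partial_\theta\widehat L_t)(t)\,v(t).$$

This function is real and analytic, and $|\beta(t)|=|v(t)^*L_t'(e^{it})v(t)|$. Where the eigenvalue is simple, $v(t+2\pi)$ is a unimodular multiple of $v(t)$, so (3.1) gives $\beta(t+2\pi)=-\beta(t)$. Hence $\beta$ has a zero $t_0$, and $|\beta(t)|=O(|t-t_0|)$. Finally, $M_{t_0}\ne0$ because $L_{t_0}$ is regular. ∎

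To count formulas, we need a sign like that of $\beta$ which remains defined at multiple zeros.

**Definition 3.2.** For $\mathcal S\subseteq\mathcal V_{\rm reg}$, let
$$Z(\mathcal S):=\{(R,\theta)\in\mathcal S\times\mathbb R:\ \det\widehat R(\theta)=0\}.$$
A *sign function* for $\mathcal S$ is a locally constant map $s:Z(\mathcal S)\to\{\pm1\}$ such that $s(R,\theta+2\pi)=-s(R,\theta)$.

Equivalently, $s(R,\theta)e^{i\theta/2}$ is a continuous square root of $\lambda=e^{i\theta}$ on the set of pairs $(R,\lambda)$ in which $\lambda$ is a unimodular zero of $R\in\mathcal S$.

**Theorem 3.3.** *Let $R\mapsto L_R$ be a faithful formula on $\mathcal S$. Then $\mathcal S$ has a sign function in each of the following cases:*

*(a) $\dim\ker R(z)\le1$ for all $R\in\mathcal S$ and $z\in S^1$;*

*(b) $\mathcal S$ is open in $\mathcal V$ and the formula is of class $C^1$.*

*Proof.* By (F1), the quotient

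$$
q(R,\theta):=\det\widehat L_R(\theta)\big/\det\widehat R(\theta)
$$

extends holomorphically in $\theta$ to the strip $\{e^{i\theta}\in\Omega\}$. It is real for real $\theta$, and $q(R,\theta+2\pi)=(-1)^Nq(R,\theta)$.

The function $q$ is jointly continuous. Indeed, given $(R_0,\theta_0)$, take a small circle around $\theta_0$ on which $\det\widehat R_0$ has no zeros. As $R\to R_0$ in $\mathcal S$, we have $q(R,\cdot)\to q(R_0,\cdot)$ uniformly on this circle, and hence inside it by the maximum principle.

By (F2), at every point of $Z(\mathcal S)$ we have $q\neq0$, and the matrices $\widehat L_R(\theta)$ and $\widehat R(\theta)$ have the same nullity.

(a) On $Z(\mathcal S)$ the Hermitian matrix $\widehat L_R(\theta)$ has constant rank $N-1$. Its number $\nu(R,\theta)$ of negative eigenvalues is therefore locally constant there. By (3.1), $\nu(R,\theta+2\pi)=N-1-\nu(R,\theta)$. Thus $s:=(-1)^\nu\operatorname{sign}q$ is locally constant, and the shift by $2\pi$ multiplies it by $(-1)^{N-1}(-1)^N=-1$.

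(b) Fix $(R,\theta)\in Z(\mathcal S)$ and let $\ell$ be the common nullity. Let the columns of $V$ and $W$ be orthonormal bases of $\ker\widehat R(\theta)$ and $\ker\widehat L_R(\theta)$, respectively. Every constant Hermitian matrix $\Delta$ belongs to $\mathcal V$, so we can define a linear map into the $\ell\times\ell$ Hermitian matrices by

$$
T(\Delta):=W^*\left(\frac{d}{dt}\Big|_{t=0}\widehat L_{R+t\Delta}(\theta)\right)W .
$$

Taking Schur complements, we find constants $c_1,c_2\ne0$, independent of $\Delta$, with

$$
\det(\widehat R(\theta)+t\Delta)=c_1t^\ell\det(V^*\Delta V)+o(t^\ell),\qquad
\det\widehat L_{R+t\Delta}(\theta)=c_2t^\ell\det T(\Delta)+o(t^\ell).
$$

Since $q$ is continuous and $q(R,\theta)\neq0$, there is $c\neq0$ such that $\det T(\Delta)=c\det(V^*\Delta V)$ for all $\Delta$. Put $J:=T(I_m)$, which is then invertible. For every Hermitian $X\in\mathbb C^{\ell\times\ell}$ and every real $\tau$ we obtain

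$$
\det\big(T(VXV^*)-\tau J\big)=c\det(X-\tau I_\ell).
\tag{3.2}
$$

If $T(VXV^*)=0$, then (3.2) shows that $X$ is nilpotent, so $X=0$. Hence $X\mapsto T(VXV^*)$ is a bijection of the $\ell\times\ell$ Hermitian matrices. By (3.2) again, $\det(H-\tau J)$ has only real roots for every Hermitian $H$.

It follows that $J$ is definite. Otherwise, after a congruence, $J=\operatorname{diag}(1,-1)\oplus J'$, and $H=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus0$ would give the roots $\pm i$. Let $s(R,\theta)$ be $1$ if $J$ is positive definite and $-1$ if it is negative definite. By (3.1), $s(R,\theta+2\pi)=-s(R,\theta)$.

It remains to show that $s$ is locally constant. Write $K(R,\theta):=\frac{d}{dt}\big|_{t=0}\widehat L_{R+tI}(\theta)$, which is continuous because the formula is $C^1$. Let $(R_j,\theta_j)\to(R,\theta)$ in $Z(\mathcal S)$, and let $v_j$ be unit null vectors of $\widehat L_{R_j}(\theta_j)$. Every subsequence has a further subsequence along which $v_j\to v\in\ker\widehat L_R(\theta)$. Along it,

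$$v_j^*K(R_j,\theta_j)v_j\to v^*K(R,\theta)v\neq0.$$

The two sides have signs $s(R_j,\theta_j)$ and $s(R,\theta)$, which therefore agree for large $j$. ∎

## 4. It is impossible to use fewer than $2n+1$ formulas

The proof has two steps. We first embed all small scalar Laurent polynomials of degree at most $n$ in $\mathcal V$, in such a way that Theorem 3.3(a) applies. We then show that these scalar polynomials cannot be covered by $2n$ sets with sign functions. When $A$ and $B$ are real, $\mathcal V^{\mathbb R}$ denotes the subspace of $\mathcal V$ on which $C$ and $D$ are real.

**Lemma 4.1.** *There are a neighborhood $\mathcal N$ of $0$ in $\mathcal T_n$ and a continuous map $f\mapsto R_f$ from $\mathcal N$ to $\mathcal V$ such that, for all $z\in S^1$,*

$$
\det R_f(z)=0\iff f(z)=0,\qquad\text{and}\qquad \dim\ker R_f(z)\le1 .
\tag{4.1}
$$

*If $A$ and $B$ are real, the same holds with $\mathcal T_n^{\mathbb R}$ and $\mathcal V^{\mathbb R}$.*

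*Proof.* Choose a unit vector $u$ with $Bu\neq0$. By Heymann's lemma [9], there is $F$ such that the single-input pair $(A+BF,Bu)$ is controllable. A further feedback through the input $Bu$ preserves controllability and assigns the eigenvalues arbitrarily. We may therefore assume that $A_F:=A+BF$ is nilpotent.

By (2.3), the determinant is a polynomial map from $\mathcal V(A_F,B)$ to $\mathcal T_n$. Consider the constant element $P_0:=I-uu^*$. It has determinant $0$ and adjugate $uu^*$. The derivative of the determinant at $P_0$ thus sends the element with coordinates $(C,D)$ to

$$
u^*Du+\sum_{j=1}^n\big(c_jz^{-j}+\overline{c_j}z^j\big),\qquad c_j=u^*CA_F^{\,j-1}Bu .
$$

The vectors $A_F^{\,j-1}Bu$ form a basis of $\mathbb C^n$, so this derivative is onto $\mathcal T_n$. The implicit function theorem gives a smooth map $f\mapsto P_f\in\mathcal V(A_F,B)$, defined near $f=0$ and equal to $P_0$ there, with $\det P_f=f$. For small $f$ we have $\|P_f(z)-P_0\|_2<1$ on $S^1$, and so $P_f(z)$ has rank at least $m-1$.

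To return to $\mathcal V(A,B)$, put $\Theta:=I-F\Psi$. Then

$$
(zI-A_F)^{-1}B\,\Theta=\Psi,\qquad \det\Theta=z^n/\det(zI-A).
$$

If $G_F$ is the matrix of Lemma 2.2 for the pair $(A_F,B)$, the first identity gives $G_F\Theta=\begin{bmatrix}I&0\\-F&I\end{bmatrix}G$. Hence $R_f:=\Theta^\sim P_f\Theta$ belongs to $\mathcal V(A,B)$. By the second identity, $\Theta$ is invertible on $S^1$, and (4.1) follows. For real data, all the choices above can be made real. ∎

**Lemma 4.2.** *Let $\mathcal N$ be a neighborhood of $0$ in $\mathcal T_n$. If $\mathcal N\setminus\{0\}$ is a union of $p$ sets, each of which has a sign function, then $p\ge2n+1$. For a neighborhood of $0$ in $\mathcal T_n^{\mathbb R}$, the conclusion is $p\geq n+1$.*

*Proof.* We use the following standard fact [8, Section 3.2]. If a space is covered by open sets $U_1,\dots,U_p$, and $a_1,\dots,a_p$ are mod 2 cohomology classes with $a_i|_{U_i}=0$, then $a_1\cdots a_p=0$.

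1. *A family with all zeros on the circle.* Let $Y:=\mathbb{RP}^{2n-1}\times(\mathbb R/2\pi\mathbb Z)$. For a point $x\in Y$, represented by a unit vector $y\in\mathbb R^{2n}$ and a number $t\in\mathbb R$, set
$$
\theta_1:=t,\qquad \theta_{j+1}:=\theta_j+2\pi y_j^2\quad(j=1,\dots,2n).
$$
Thus $\theta_{2n+1}=\theta_1+2\pi$. Define
$$
\widehat f_x(\theta):=\delta\prod_{j=1}^{2n}\sin\frac{\theta-\theta_j}{2}.
$$
The number of factors is even, so $f_x$ is a nonzero element of $\mathcal T_n$ and does not depend on the representative $(y,t)$. For small $\delta>0$, the map $x\mapsto f_x$ sends $Y$ continuously into $\mathcal N\setminus\{0\}$. Let $Y_1,\dots,Y_p$ be the preimages of the $p$ given sets, and discard the empty ones.

2. *Passage to open sets.* Give $Y\times\mathbb R$ a product metric. Let $Z_i^\pm$ be the set of pairs $(x,\theta)$ such that $x\in Y_i$, $\widehat f_x(\theta)=0$, and the $i$th sign function equals $\pm1$ at $(f_x,\theta)$. Put
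$$
h_i:=\operatorname{dist}(\cdot,Z_i^-)-\operatorname{dist}(\cdot,Z_i^+).
$$
This function is continuous on $Y\times\mathbb R$. The shift by $2\pi$ exchanges $Z_i^+$ and $Z_i^-$, so $h_i(x,\theta+2\pi)=-h_i(x,\theta)$. Since the sign function is locally constant, neither of $Z_i^\pm$ meets the closure of the other. Hence $h_i$ has no zeros on $Z_i^+\cup Z_i^-$, and the open set
$$
U_i:=\{x\in Y:\ h_i(x,\theta_j)\neq0\ \text{ for all } j\}
$$
contains $Y_i$.

3. *Two double covers.* Let $a,b\in H^1(Y;\mathbb Z_2)$ be the classes of the double covers obtained by lifting $[y]$ to the unit sphere and by lifting $t$ to $\mathbb R/4\pi\mathbb Z$, respectively. We claim that both covers have a continuous section over each $U_i$.

   For the second cover, take the lift of $t$ for which $h_i(x,\theta_1)>0$.

   For the first, note that the sequence $h_i(x,\theta_1),\dots,h_i(x,\theta_{2n+1})$ has no zero terms, and that its first and last terms have opposite signs. Let $j$ be the first index at which the sign changes between $\theta_j$ and $\theta_{j+1}$. This index does not depend on the representative of $x$ and is locally constant on $U_i$. The sign change forces $\theta_j\neq\theta_{j+1}$, that is, $y_j\neq0$. Take the lift with $y_j>0$.

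4. *Conclusion.* Both $a$ and $b$ vanish on every $U_i$. However, $H^*(Y;\mathbb Z_2)=\mathbb Z_2[a,b]/(a^{2n},b^2)$, so the product $a^{2n-1}b$, which has $2n$ factors, is nonzero. Therefore $p\ge2n+1$.

In the real case take $Y:=\mathbb{RP}^n$. For a unit vector $y=(y_0,\dots,y_n)$, set $\theta_j:=\pi(y_0^2+\dots+y_{j-1}^2)$ and

$$\widehat f_x(\theta):=\delta\prod_{j=1}^n(\cos\theta-\cos\theta_j).$$

Use the sequence of zeros

$$
-\theta_n\le\dots\le-\theta_1\le\theta_1\le\dots\le\theta_n\le2\pi-\theta_n .
$$

Its endpoints differ by $2\pi$, and each consecutive difference is $\pi y_j^2$ or $2\pi y_j^2$ for a fixed index $j$. Steps 2 and 3 then give an open cover on whose members $a$ vanishes. Since $a^n\neq0$, we get $p\geq n+1$. ∎

**Theorem 4.3.** *Let $(A,B)$ be a controllable pair of order $n\geq1$ with the eigenvalues of $A$ in the open unit disk.*

*(a) The least number of sets carrying faithful formulas that cover $\mathcal V_{\rm reg}$ is $2n+1$.*

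*(b) If $A$ and $B$ are real, the least number of such sets that cover $\mathcal V_{\rm reg}\cap\mathcal V^{\mathbb R}$ is $n+1$, complex pencils being allowed.*

*The sets may be arbitrary, and the size of the pencils may vary from one set to another. Both minima are attained by pencils $L_R^\alpha$.*

*Proof.* A regular $R$ has at most $2n$ zeros on $S^1$. Hence the sets $\mathcal S_\omega$ in (2.2) cover $\mathcal V_{\rm reg}$ when $\omega$ runs over any $2n+1$ distinct points of $S^1$. If $R$ is real, at most $n$ of its zeros lie on the open upper half of $S^1$, and any $n+1$ points of that arc suffice.

Conversely, suppose that $\mathcal S_1,\dots,\mathcal S_p$ carry faithful formulas and cover $\mathcal V_{\rm reg}$. Take the map $f\mapsto R_f$ of Lemma 4.1. By (4.1), $R_f$ is regular for $f\neq0$, so the sets

$$\mathcal F_i:=\{f\in\mathcal N\setminus\{0\}:\ R_f\in\mathcal S_i\}$$

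cover $\mathcal N\setminus\{0\}$. By Theorem 3.3(a), the set $\{R_f:f\in\mathcal F_i\}$ has a sign function $s_i$. By (4.1), $(f,\theta)\mapsto s_i(R_f,\theta)$ is then a sign function for $\mathcal F_i$. Lemma 4.2 gives $p\ge2n+1$. The same argument with the real versions of the two lemmas gives $p\geq n+1$ in (b). ∎

**Remark 4.4.** The matrices $R_{f_x}$ used in the proof have $2n$ zeros, counted with multiplicity. Their McMillan degree is thus exactly $2n$, and the lower bound persists if only minimal realizations are admitted. It also persists, a fortiori, if $(A,B)$ is part of the input. The upper bound is unchanged in that case, since $L_R^\alpha$ is affine in $(A,B,C,D)$.

### 4.1. The number of tests in an algorithm

Following Smale [18], model an algorithm by a finite tree. It performs continuous operations on the data, branches on two-way tests, and returns a pencil of fixed size at each leaf. On the inputs that reach a given leaf, the output is continuous.

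**Corollary 4.5.** *A tree that returns a faithful $*$-palindromic pencil for every $R\in\mathcal V_{\rm reg}$ contains at least $2n$ tests. Some path in it contains at least $\lceil\log_2(2n+1)\rceil$ tests. Both bounds are attained.*

*Proof.* The tree has at least $2n+1$ leaves by Theorem 4.3. For the converse, fix distinct points $\omega_1,\dots,\omega_{2n+1}\in S^1$. An index $j$ with $\det R(\omega_j)\neq0$ can be found by bisection, using tests of the form $\sum_{j\in J}|\det R(\omega_j)|^2>0$. ∎

### 4.2. Matrix polynomials of even grade

**Theorem 4.6.** *Let $k\ge2$ be even and $m\geq1$. Consider the regular $m\times m$ matrix polynomials of grade $k$ with one of the following structures: Hermitian, real symmetric, or $*$-palindromic. This class can be covered by $km+1$ sets, on each of which a strong linearization with the same structure depends continuously on the coefficients. It cannot be covered by fewer such sets.*

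*Proof.* The Möbius transformation

$$
Q(x)\longmapsto P(z):=(1+z)^kQ\!\left(i\,\frac{1-z}{1+z}\right)
$$

is a real-linear bijection from Hermitian to $*$-palindromic polynomials of grade $k$. Together with its analogue for grade one, it preserves strong linearizations [15]. It therefore suffices to treat Hermitian and real symmetric polynomials.

For the upper bound, let $\xi\in\mathbb R$ and take the pencil in $\mathbb{DL}(Q)$ whose ansatz polynomial is $(x-\xi)^{k-1}$. It depends linearly on $Q$ and inherits its structure [10]. For regular $Q$, it is a strong linearization exactly when $\xi$ is not an eigenvalue of $Q$, by the eigenvalue exclusion theorem of [13]. Any $km+1$ distinct values of $\xi$ suffice.

For the lower bound, it is enough to consider real symmetric $Q$ while allowing Hermitian pencils. Write $k=2d$ and $n=dm$. The matrix $R:=z^{-d}P$ is a para-Hermitian Laurent polynomial of degree at most $d$, and every strong linearization of $P$ is faithful to $R$. The proof of Theorem 4.3 therefore applies once we have a map satisfying (4.1) whose values come from real symmetric polynomials.

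Let $K(x)$ be the $(m-1)\times m$ matrix with rows $x^de_j^T-e_{j+1}^T$. Put $Q_0:=K^TK$, with $Q_0:=0$ if $m=1$. Regarded as a polynomial of grade $d$, $K$ has full row rank at every point, including infinity. Thus $Q_0$ has nullity one on $\mathbb R\cup\{\infty\}$, and all nearby polynomials have nullity at most one there.

By the Cauchy–Binet formula, $\operatorname{adj}Q_0=\Lambda\Lambda^T$, where $\Lambda=(1,x^d,\dots,x^{(m-1)d})^T$. The derivative of the determinant at $Q_0$ therefore sends $\operatorname{diag}(\delta_1(x),\dots,\delta_m(x))$ to

$$\sum_{j=1}^m x^{k(j-1)}\delta_j(x).$$

As the $\delta_j$ range over the real polynomials of degree at most $k$, this sum ranges over all real polynomials of degree at most $km=2n$. By the implicit function theorem, every small polynomial of this kind is the determinant of a real symmetric $Q$ near $Q_0$ that depends continuously on it. Finally, $\det Q\mapsto\det R$ is a linear isomorphism from these scalar polynomials onto $\mathcal T_n$. This gives the required map. ∎

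For instance, the regular real symmetric quadratic polynomials of size $m$ require exactly $2m+1$ formulas, while the cubic ones require one.

## 5. Smooth formulas and scalar multipliers

We now determine how much a single $C^1$ formula can cover. The sign function is the only obstruction, and whenever it exists a scalar multiplier is enough. The multiplier may have higher degree than the one in [6], and it may depend on $R$.

**Theorem 5.1.** *For an open set $\mathcal U\subseteq\mathcal V_{\rm reg}$, the following statements are equivalent:*

*(a) $\mathcal U$ carries a faithful $C^1$ formula.*

*(b) $\mathcal U$ has a sign function.*

*(c) There are monic scalar $*$-palindromic polynomials $g_R$ of degree $2n+1$, with coefficients of class $C^\infty$ in $R\in\mathcal U$, such that $g_R$ and $R$ have no common zero on $S^1$.*

*In this case, one can take a $C^\infty$ formula consisting of system matrices with transfer function $z^{-n}g_R(z)R(z)$.*

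*Proof.* That (a) implies (b) is Theorem 3.3(b).

Assume (b), with sign function $s$. For a monic $*$-palindromic $g$ of degree $2n+1$, put $\widehat g(\theta):=e^{-i(n+1/2)\theta}g(e^{i\theta})$. These functions are exactly the sums $2\cos((n+\frac12)\theta)+h(\theta)$, where $h$ lies in the real span of $\cos((j-\frac12)\theta)$ and $\sin((j-\frac12)\theta)$, $j=1,\dots,n$. This span has dimension $2n$, and its nonzero elements have at most $2n-1$ zeros in $[0,2\pi)$. Hence $\widehat g$ can take prescribed real values at any $2n$ points of that interval.

Each $R_0\in\mathcal U$ has at most $2n$ unimodular zeros, and both $s$ and $\widehat g$ change sign under the shift by $2\pi$. So there is $g$ such that

$$
s(R,\theta)\,\widehat g(\theta)>0\quad\text{whenever }\det\widehat R(\theta)=0
\tag{5.1}
$$

holds for $R=R_0$. By compactness of $[0,2\pi]$ and local constancy of $s$, the same $g$ satisfies (5.1) for all $R$ near $R_0$. For fixed $R$, condition (5.1) is convex in $g$. A smooth partition of unity now gives (c).

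Assume (c), and write

$$
z^{-n}g_R=\gamma+z\gamma^\sim,\qquad \gamma(z)=\sum_{j=1}^{n+1}\alpha_jz^{1-j},
$$

where the $\alpha_j$ depend smoothly on $R$. Partition $E_R=[E_{ij}]_{i,j=1}^2$ as in (2.1). Consider the system with input $u$, state $(x,y_1,\dots,y_{n+1})$, equations

$$
E_{11}x+E_{12}u=0,\qquad E_{21}x-y_1+E_{22}u=0,\qquad y_j-zy_{j+1}=0\quad(j=1,\dots,n),
$$

and output $\sum_j\alpha_jy_j$. Its system matrix $\begin{bmatrix}S_{11}&S_{12}\\S_{21}&0\end{bmatrix}$ is a pencil. The block $S_{11}$ is block triangular and invertible throughout $\Omega$. Since $y_j=z^{1-j}Ru$, the transfer function is $\gamma R$. Therefore

$$
L_R:=\left[\begin{array}{cc|c}0&S_{11}&S_{12}\\ zS_{11}^\sim&0&zS_{21}^\sim\\ \hline zS_{12}^\sim&S_{21}&0\end{array}\right]
$$

is a $*$-palindromic pencil that depends smoothly on $R$. Its state block is invertible throughout $\Omega$, and its transfer function is $\gamma R+z(\gamma R)^\sim=z^{-n}g_RR$. It is faithful by Lemma 2.1, which proves (a). ∎

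### 5.1. The largest ball covered by one formula

On a ball, nothing is gained by going beyond a constant multiplier of degree one. Let $\|R\|_\infty:=\max_{z\in S^1}\|R(z)\|_2$, and set

$$
\mathcal B_\varepsilon(R):=\{R'\in\mathcal V:\ \|R'-R\|_\infty<\varepsilon\},\qquad
\mu(R):=\max_{z\in S^1}\sigma_{\min}(R(z)).
$$

**Theorem 5.2.** *Let $R\in\mathcal V_{\rm reg}$ and $\varepsilon>0$.*

*(a) If $\varepsilon\le\mu(R)$, then $\mathcal B_\varepsilon(R)\subseteq\mathcal V_{\rm reg}$, and $R'\mapsto L^\alpha_{R'}$ is a faithful formula on this ball for a suitable $\alpha$.*

*(b) Let $\varepsilon>\mu(R)$, and assume that $\mathcal B_\varepsilon(R)\subseteq\mathcal V_{\rm reg}$ or that $B$ has full column rank. Then $\mathcal B_\varepsilon(R)\cap\mathcal V_{\rm reg}$ carries no faithful $C^1$ formula.*

*In particular, the largest ball of regular matrices centered at $R$ that carries a faithful $C^1$ formula has radius $\mu(R)$.*

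*Proof.* For (a), let $\omega\in S^1$ attain the maximum defining $\mu(R)$. Then $\mathcal B_\varepsilon(R)\subseteq\mathcal S_\omega$.

For (b), we use two elementary facts.

- (i) Let $I$ be an interval. An open subset of a product $I\times X$ is connected if all its fibers over $I$ are nonempty and connected. Indeed, a locally constant function on it is constant on each fiber, and by openness it induces a locally constant function on $I$.
- (ii) If $v\neq0$ and $v^*b$ is real, there is a Hermitian $\Delta$ with $\Delta v=b$ and $\|\Delta\|_2=\|b\|_2/\|v\|_2$. One can take a real multiple of a Householder reflector or of the identity.

Suppose that a faithful $C^1$ formula exists, and let $s$ be the sign function given by Theorem 3.3(b).

1. *Approximate null vectors.* Consider the open set
$$
\mathcal O:=\{(\theta,v)\in\mathbb R\times\mathbb C^m:\ \|\widehat R(\theta)v\|_2<\varepsilon\|v\|_2\}.
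$$
Its fiber over $\theta$ is the set on which the Hermitian form $\varepsilon^2I-\widehat R(\theta)^2$ is positive. This form has a positive eigenvalue because $\varepsilon>\mu(R)$. The fiber retracts by deformation onto the positive spectral subspace with the origin removed, which is connected since the subspace is complex. By (i), $\mathcal O$ is connected.

2. *Exact null vectors.* For $(\theta,v)\in\mathcal O$, let
$$
\mathcal K(\theta,v):=\{R'\in\mathcal B_\varepsilon(R):\ \widehat{R'}(\theta)v=0\}.
$$
This set is convex. It is nonempty, by (ii) with $b=-\widehat R(\theta)v$. We claim that its regular part $\mathcal K_{\rm reg}(\theta,v)$ is nonempty and connected. This is clear if the whole ball is regular.

   Otherwise $B$ has a left inverse $B^+$. The matrix $\Phi:=B^+\Psi$ is regular, since $z\Phi(z)\to I$ as $z\to\infty$. Both $\Phi$ and $z\Phi=B^+A\Psi+I$ are constant matrices times $G$. By Lemma 2.2,
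$$
\mathcal P:=\{f\,\Phi^\sim\Phi:\ f\in\mathcal T_1,\ f(e^{i\theta})=0\}
$$
is a two-dimensional subspace of $\mathcal V$, and its elements vanish at $e^{i\theta}$. For any $R'$, the sum $R'+f\Phi^\sim\Phi$ is singular for at most $m$ choices of $f$, because its determinant is a polynomial of degree $m$ in $f$ over the field $\mathbb C(z)$. In particular, $\mathcal K_{\rm reg}(\theta,v)$ is nonempty.

   Now join two of its elements by a segment $R_t$, $t\in[0,1]$. Choose an open disk $\mathcal D\subset\mathcal P$ around $0$ such that $R_t+\mathcal D\subseteq\mathcal K(\theta,v)$ for all $t$. The pairs $(t,P)\in[0,1]\times\mathcal D$ for which $R_t+P$ is regular form an open set. Each of its fibers is a disk with finitely many points removed, so it is connected by (i). This proves the claim.

3. *Transport of the sign.* By Step 2, $s(R',\theta)$ has the same value for all $R'\in\mathcal K_{\rm reg}(\theta,v)$. Call this value $\widetilde s(\theta,v)$. It is locally constant on $\mathcal O$. To see this, fix $R'\in\mathcal K_{\rm reg}(\theta,v)$ and let $(\theta',v')\to(\theta,v)$. By (ii), there are constant Hermitian matrices $\Delta'\to0$ with $(\widehat{R'}(\theta')+\Delta')v'=0$. Eventually $R'+\Delta'\in\mathcal K_{\rm reg}(\theta',v')$ and $s(R'+\Delta',\theta')=s(R',\theta)$.

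Since $\mathcal O$ is connected, $\widetilde s$ is constant. But $\mathcal K(\theta+2\pi,v)=\mathcal K(\theta,v)$, so $\widetilde s(\theta+2\pi,v)=-\widetilde s(\theta,v)$. This is a contradiction. ∎

The radius $\mu(R)$ can be much smaller than the distance from $R$ to the singular matrices.

**Example 5.3.** Among the $m\times m$ para-Hermitian Laurent polynomials of degree at most $d$, take

$$
\widehat R(\theta)=\operatorname{diag}\big(\sin(d\theta-j\pi/m)\big)_{j=0}^{m-1}.
$$

Then $\|R\|_\infty=1$. The zeros of $R$ are the $2dm$th roots of unity, and all are simple. Every singular value of the coefficient of $z^d$ equals $1/2$, so every $R'$ with $\|R'-R\|_\infty<1/2$ has an invertible leading coefficient and is regular. On the other hand,

$$
\mu(R)=\sin\frac{\pi}{2m}<\frac{\pi}{2m}.
$$

Thus every $C^1$ palindromic construction fails to be faithful at some regular matrix within distance $\pi/(2m)$ of $R$, whatever the size of its pencils and even if it was designed for this particular $R$. The unstructured pencil $E_{R'}$ is faithful at all of these regular matrices.

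## 6. Conclusions and future work

For regular para-Hermitian matrices without poles on the unit circle, the factor $\alpha+\overline\alpha z$ of [6] is optimal in two senses. No continuous method produces faithful $*$-palindromic pencils with fewer than its $2n+1$ cases. No $C^1$ formula is faithful on a larger ball of regular matrices around a given input. The first bound also gives the exact number of continuous structured linearizations required by regular Hermitian, real symmetric and $*$-palindromic polynomials of even grade.

Several questions remain. The proof of Theorem 4.3 uses inputs with multiple zeros, and it does not determine the number of formulas needed when all zeros are simple. Theorems 5.1 and 5.2 use differentiability at zeros of geometric multiplicity greater than one, and we make no claim there for formulas that are merely continuous. It would also be interesting to find the exact count when poles may move on the unit circle and their partial multiplicities must be retained as well.
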